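\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\lab}{\mathcal{Y}}
\newcommand{\plab}{\mathbb{P}(\mathcal{Y})}
\newcommand{\pplab}{\mathbb{P}(\mathbb{P}(\mathcal{Y}))}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\TU}{\operatorname{TU}}
\newcommand{\AU}{\operatorname{AU}}
\newcommand{\EU}{\operatorname{EU}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]

\title{Second-Order Uncertainty Quantification:\\ A Short Proof for the Wasserstein Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The total, aleatoric, and epistemic uncertainty of a second-order prediction can be measured by its Wasserstein distance to three sets of reference distributions. The main theorem of Sale, Bengs, Caprio, and H\"ullermeier states that these measures obey nine axioms, A0--A8. We derive A0--A7, with the weak version of A5 as in the original proof, from one identity and one application of Jensen's inequality. The argument constructs no second-order transport plan, treats mean-preserving spreads and location shifts together, and closes a gap in the original proof of shift invariance. The remaining assertion, the additivity axiom A8, is false. We give counterexamples and the exact formulas that replace it.
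\end{abstract}

\section{INTRODUCTION}

A classifier can be unsure of a label because the label is random, or because it does not know the distribution of the label. The first kind of uncertainty is called \emph{aleatoric} and the second \emph{epistemic} \citep{hw}. A second-order distribution, that is, a probability distribution over label distributions, represents both. To use such a prediction in a decision, one usually summarizes it by three numbers, measuring total ($\TU$), aleatoric ($\AU$), and epistemic ($\EU$) uncertainty.

\citet{wimmer} proposed judging such summaries against a list of axioms. \citet{sale} revised and enlarged the list to nine axioms, A0--A8, and introduced measures based on the Wasserstein distance. Their main result, Theorem~4.1, asserts that these measures satisfy all nine.\footnote{Statement numbers and comments on proofs refer to the arXiv version of December 2023, which is the version we examined.} Its proof first solves a second-order transport problem to obtain closed forms, then determines the ranges of the measures, and then treats the axioms one by one.

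In this paper, we give a shorter route. It suffices to know the distance from a second-order distribution to a point mass. Written with positive parts, the formula for this distance yields the axioms on extreme values by substitution, and the axioms on spreads and shifts by a single inequality. This proves A0--A7 for every number of labels and every second-order distribution, with no added hypothesis. Axiom A5 is offered in a weak and a strict version, and we prove the weak one, as \citet{sale} do.

We do not prove A8, because \emph{this part of the original theorem is false}. It fails under the convention used in the original proof, and no other definition of the marginal uncertainties repairs it. The strict version of A5 is false as well. Our theorem thus covers every axiom on the list that the measures satisfy. The proofs are collected in Appendix~\ref{app} and invoke no result of \citet{sale}.

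\section{SECOND-ORDER UQ}

Let $\lab$ be a set of $K\geq 2$ labels. We identify the set $\plab$ of distributions on $\lab$ with the probability simplex, and write $\pplab$ for the Borel probability measures on the simplex. Given $Q\in\pplab$, we denote by $X$ a random probability vector with law $Q$, and by $\bar p=\E X$ its mean. The symbol $\delta$ denotes a point mass on either level, and $u$ is the uniform distribution on $\lab$. The second-order distributions carried by the vertices of the simplex are
\[
M_\lambda=\sum\nolimits_{y\in\lab}\lambda(y)\,\delta_{\delta_y},\qquad \lambda\in\plab .
\]
Finally, $t^+=\max\{t,0\}$ and $\langle p,q\rangle=\sum_y p(y)q(y)$.

\subsection{Related Measures}

The customary measures are Shannon entropy, conditional entropy, and mutual information. Among the objections of \citet{wimmer} is that mutual information changes when $Q$ is translated. Variance-based measures avoid this and are also strictly monotone under spreads \citep{variance}. The axioms adopted in that work include subadditivity, but not additivity.

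More recently, \citet{wang} included the Wasserstein measure of epistemic uncertainty in a comparative study, and \citet{credal} carried the distance-based idea over to credal sets. The latter measure epistemic uncertainty by half a diameter, establish its translation invariance, and leave additivity out of their requirements. For the measures considered here, the only verification of the axioms that we know of is the one by \citet{sale}.

\section{AXIOMS AND MEASURES}

\subsection{The Axioms}

We call $Q'$ a \emph{mean-preserving spread} of $Q$ if it is the law of $X+Z$ with $\E[Z\mid X]=0$. We call it a \emph{spread-preserving location shift} of $Q$ if it is the law of $X+z$ for a constant vector $z$. The axioms of \citet{sale} require the following for all $Q,Q'\in\pplab$, $p\in\plab$, and $y\in\lab$.

\begin{itemize}[noitemsep,leftmargin=10mm]
\item[A0] $\TU(Q),\AU(Q),\EU(Q)\geq 0$.
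\item[A1] $\AU(\delta_u)\geq\AU(\delta_p)\geq\AU(\delta_{\delta_y})=0$.
\item[A2] $\EU(Q)\geq\EU(\delta_p)=0$, and $\EU(Q)\leq\EU(M_u)$ whenever $\AU(Q)=0$.
\item[A3] $\AU(Q)\leq\TU(Q)$ and $\EU(Q)\leq\TU(Q)$.
\item[A4] The continuous uniform distribution on the simplex maximizes $\TU$.
\item[A5] $\EU(Q')\geq\EU(Q)$ for each mean-preserving spread $Q'$ of $Q$. This is the weak version; the strict version has $>$ in place of $\geq$.
\item[A6] $\EU(Q')=\EU(Q)$ for each spread-preserving location shift $Q'$ of $Q$.
\item[A7] $\TU(Q)\leq\TU_{\lab_1}(Q_{|\lab_1})+\TU_{\lab_2}(Q_{|\lab_2})$.
\item[A8] $\TU(Q_{|\lab_1}\otimes Q_{|\lab_2})=\TU_{\lab_1}(Q_{|\lab_1})+\TU_{\lab_2}(Q_{|\lab_2})$.
\end{itemize}

In A7 and A8, the label space is split into $\lab_1$ and $\lab_2$, and $Q_{|\lab_i}$ is the corresponding marginal of $Q$. We abbreviate $t_i=\TU_{\lab_i}(Q_{|\lab_i})$. The splitting can be read in two ways, and we cover both.

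\paragraph{Blocks.} Here $\lab$ is the disjoint union of nonempty sets $\lab_1$ and $\lab_2$, the marginal $Q_{|\lab_i}$ is the law of $(X(y))_{y\in\lab_i}$, and $t_i=1-\max_{y\in\lab_i}\bar p(y)$. This is the convention in the original proof of A7. The product in A8 is the law of the concatenation of independent draws from the marginals. We consider it only when it is carried by the simplex, as it is for every $Q=\delta_p$.

\paragraph{Factors.} Here $\lab=\lab_1\times\lab_2$, the marginal $Q_{|\lab_i}$ is the law of the $i$th marginal distribution of $X$, and $\TU_{\lab_i}$ is total uncertainty for the label space $\lab_i$. The product in A8 is the law of $X_1\otimes X_2$ for independent $X_i\sim Q_{|\lab_i}$. This is the setting of the properties of Shannon entropy that motivate A7 and A8.

\subsection{The Distance-based Measures}

Start from the trivial metric $d_0$ on $\lab$, which equals $1$ on distinct labels, and lift it twice:
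\[
d_1(p,q)=\inf_{Y\sim p,\;Y'\sim q}\E\, d_0(Y,Y'),
\qquad
\W(Q,Q')=\inf_{X\sim Q,\;X'\sim Q'}\E\, d_1(X,X').
\]
Both infima range over all couplings. The measures of \citet{sale} are the distances to three reference sets:
\begin{equation}\label{eq:def}
\TU(Q)=\min_{y\in\lab}\W(Q,\delta_{\delta_y}),\quad
\AU(Q)=\inf_{\lambda\in\plab}\W(Q,M_\lambda),\quad
\EU(Q)=\inf_{q\in\plab}\W(Q,\delta_q).
\end{equation}
By definition, $\W$ is nonnegative and symmetric. We need neither its triangle inequality nor attainment of the infima.

\section{THE WASSERSTEIN CASE}

\subsection{Axioms That Hold}

We begin with the distance to a point mass. Put $h(p)=1-\max_y p(y)$.

\begin{lemma}\label{lem}
For all $Q\in\pplab$ and $q\in\plab$,
\begin{equation}\label{eq:point}
\W(Q,\delta_q)=\sum\nolimits_{y\in\lab}\E\big[(q(y)-X(y))^+\big].
\end{equation}
In particular, for all $p\in\plab$,
\begin{equation}\label{eq:h}
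\TU(Q)=h(\bar p),\qquad \AU(\delta_p)=\EU(M_p)=h(p).
\end{equation}
\end{lemma}

Identity \eqref{eq:point} is the classical maximal-coupling formula for total variation \citep{lindvall}, averaged over $Q$. The values of $\TU(Q)$ and $\AU(\delta_p)$ are also contained in \citet[Proposition~4.3]{sale}. We use positive parts instead of absolute values because they make the next statement almost immediate.

\begin{prop}\label{prop:dilation}
Let $Q,Q'\in\pplab$. Suppose that $X\sim Q$ and $X'\sim Q'$ satisfy $\E[X'\mid X]=X+z$ for a constant vector $z$. Then $\EU(Q)\leq\EU(Q')$.
\end{prop}

The hypothesis is a coupling form of the dilation order \citep[cf.][]{hickey}. For the proof, we take a candidate center for $Q'$ and move it back by $z$. The result may lie outside the simplex, so we discard its negative entries and renormalize, a device known from $L_1$ density estimation \citep{dg}. What remains is the usual Jensen argument for mean-preserving spreads \citep{rs}. These two statements are all that the main theorem requires.

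\begin{theorem}\label{thm}
For every $K\geq2$, the measures \eqref{eq:def} satisfy A0--A7, with A5 in its weak version and A7 for both blocks and factors. The bound $\EU(Q)\leq\EU(M_u)$ in A2 holds for every $Q\in\pplab$.
\end{theorem}

Our arguments for A0, for A3, and for A7 with blocks are those of \citet{sale}, and A1 and A4 are read off from \eqref{eq:h} in the same way as there. The proof differs from theirs in three respects.

\paragraph{No second-order transport plan.} The original proof computes $\AU(Q)$ for general $Q$ by constructing an optimal coupling with a mixture of vertices. We evaluate $\W$ only when one argument is a point mass, where there is just one coupling.

\paragraph{No separate bound on $\EU$.} The original proof of A2 rests on a range estimate, obtained by spreading $Q$ to the vertices and applying the Cauchy--Schwarz inequality. Here A2 follows from A3 and \eqref{eq:h}.

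\paragraph{One inequality for A5 and A6.} Proposition~\ref{prop:dilation} replaces a subgradient computation for A5 and a change of variables for A6. The latter is incomplete: it passes without justification from a minimum over $\{q:q+z\in\plab\}$ to a minimum over $\plab$. Proposition~\ref{prop:hamming} below shows that this step can fail for another label metric, so it does need an argument.

\subsection{Axioms That Fail}

The following results play no part in the proof of Theorem~\ref{thm}. They show that it cannot be extended to the rest of the list.

\begin{prop}\label{prop:false}
The measures \eqref{eq:def} violate A8 and the strict version of A5. More precisely:
\begin{itemize}[noitemsep,leftmargin=10mm]
\item[i.)] For blocks, $\TU(Q_{|\lab_1}\otimes Q_{|\lab_2})=\TU(Q)=\min\{t_1,t_2\}<1\leq t_1+t_2$.
\item[ii.)] For factors, $\TU(Q_{|\lab_1}\otimes Q_{|\lab_2})=t_1+t_2-t_1t_2$. Thus the equality in A8 holds exactly when $t_1t_2=0$.
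\item[iii.)] In either reading with $|\lab_1|=|\lab_2|=2$, no choice of real-valued functions $\TU_{\lab_1}$ and $\TU_{\lab_2}$ makes A8 true.
\item[iv.)] For $K=2$, some $Q$ has a mean-preserving spread $Q'\neq Q$ with $\EU(Q')=\EU(Q)$.
\end{itemize}
\end{prop}

For example, with two labels, singleton blocks, and $Q=\delta_u$, axiom A8 reads $\frac12=\frac12+\frac12$. The original argument for A8 is that $\TU$ depends only on the mean. This observation is correct and gives the first equality in i.), but it does not give additivity.

For factors, one might try to restore A8 by charging for each coordinate of a label separately. This succeeds, but at the price of A6.

\begin{prop}\label{prop:hamming}
On $\lab=\lab_1\times\lab_2$, replace $d_0$ by the Hamming distance, the number of coordinates in which two labels differ. Keep the trivial metric on each factor. Then A7 and A8 hold, but A6 fails for $|\lab_1|=2$ and $|\lab_2|=3$.
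\end{prop}

\section{CONCLUSION}

Axioms A0--A7 for the Wasserstein measures follow from the formula for the distance to a point mass and from Jensen's inequality. Additivity and strict monotonicity under spreads fail, and should not be relied on when these measures are used.

A question for future work is which label metrics make $\EU$ invariant under location shifts. The trivial metric does, whereas the Hamming metric in general does not.

\appendix
\section{Proofs}\label{app}

The first three proofs form the complete proof of Theorem~\ref{thm}. The last two concern the counterexamples.

\subsection*{Proof of Lemma~\ref{lem}}

A coupling of $p$ and $q$ puts mass at most $\min\{p(y),q(y)\}$ on $(y,y)$. These bounds are attained simultaneously by placing exactly those masses on the diagonal and coupling the two remainders, which have equal total mass, in any way. Hence
\[
d_1(p,q)=1-\sum\nolimits_y\min\{p(y),q(y)\}=\sum\nolimits_y(q(y)-p(y))^+ .
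\]
A random vector with law $\delta_q$ is almost surely constant, so $\W(Q,\delta_q)=\E\,d_1(X,q)$. This gives \eqref{eq:point}.

For $q=\delta_y$, the right side of \eqref{eq:point} is $1-\bar p(y)$, so $\TU(Q)=h(\bar p)$. For $Q=M_\lambda$, the coordinate $X(y)$ is $1$ with probability $\lambda(y)$ and $0$ otherwise, so
\[
\W(M_\lambda,\delta_q)=\sum\nolimits_y q(y)(1-\lambda(y))=1-\langle\lambda,q\rangle .
\]
Minimizing over $\lambda$ gives $\AU(\delta_q)=h(q)$, and minimizing over $q$ gives $\EU(M_\lambda)=h(\lambda)$. \qed

\subsection*{Proof of Proposition~\ref{prop:dilation}}

Fix $q'\in\plab$ and put $r=q'-z$. Since $z=\E X'-\E X$, the entries of $r$ sum to $1$. Thus $s=\sum_y r(y)^+\geq1$, and $q(y)=r(y)^+/s$ defines a probability vector with $q(y)\leq r(y)^+$. For each $y$, almost surely,
\[
(q(y)-X(y))^+\;\leq\;(r(y)-X(y))^+
\;=\;\big(\E[q'(y)-X'(y)\mid X]\big)^+
\;\leq\;\E\big[(q'(y)-X'(y))^+\mid X\big].
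\]
The first inequality holds because either $q(y)\leq r(y)$, or $q(y)=0$ and its left side vanishes. The second is Jensen's inequality. Taking expectations and summing over $y$, we obtain from \eqref{eq:point} that $\EU(Q)\leq\W(Q,\delta_q)\leq\W(Q',\delta_{q'})$. Now take the infimum over $q'$. \qed

\subsection*{Proof of Theorem~\ref{thm}}

The largest entry of a probability vector lies between $1/K$ and $1$, so
\begin{equation}\label{eq:range}
0=h(\delta_y)\leq h(p)\leq h(u).
\end{equation}

\begin{itemize}[leftmargin=10mm,itemsep=2pt]
\item[A0:] This holds because $\W\geq0$.
\item[A1:] By \eqref{eq:h}, this is \eqref{eq:range}.
\item[A3:] Each $\delta_{\delta_y}=M_{\delta_y}$ belongs to the reference sets of both $\AU$ and $\EU$.
\item[A2:] We have $\EU(\delta_p)=\W(\delta_p,\delta_p)=0$. By A0, A3, \eqref{eq:h}, and \eqref{eq:range}, every $Q$ satisfies
\[
0\leq\EU(Q)\leq\TU(Q)\leq h(u)=\EU(M_u).
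\]
\item[A4:] The uniform distribution on the simplex has mean $u$ by symmetry. Apply \eqref{eq:h} and \eqref{eq:range}.
\item[A5:] Apply Proposition~\ref{prop:dilation} with $X'=X+Z$ and $z=0$.
\item[A6:] Apply Proposition~\ref{prop:dilation} to $X'=X+z$, and then, with the roles exchanged, to $X=X'-z$.
\item[A7:] For blocks, \eqref{eq:h} gives $\TU(Q)=\min\{t_1,t_2\}\leq t_1+t_2$. For factors, draw $(Y_1,Y_2)\sim\bar p$, so that the law of $Y_i$ is the mean of $Q_{|\lab_i}$. Let $y_i$ be a most probable value of $Y_i$. By \eqref{eq:h} and the union bound,
\[
\TU(Q)\leq\Pr\big[(Y_1,Y_2)\neq(y_1,y_2)\big]\leq\Pr[Y_1\neq y_1]+\Pr[Y_2\neq y_2]=t_1+t_2 .
\]
\end{itemize}
All of A0--A7 are now verified. \qed

\subsection*{Proof of Proposition~\ref{prop:false}}

We use $\TU(Q)=h(\bar p)$ throughout.

\begin{itemize}[leftmargin=10mm,itemsep=2pt]
\item[i.)] The product has mean $\bar p$, so its total uncertainty is $h(\bar p)=\min\{t_1,t_2\}<1$. The maxima of $\bar p$ on the two blocks are probabilities of distinct labels. They sum to at most $1$, so $t_1+t_2\geq1$.

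\item[ii.)] By independence, the product has mean $\E X_1\otimes\E X_2$, whose largest entry is $(1-t_1)(1-t_2)$.

\item[iii.)] Let $v_0=(1,0)$ and $v_1=(\frac12,\frac12)$. For $i,j\in\{0,1\}$, put $p_{ij}=\frac12(v_i,v_j)$ for blocks and $p_{ij}=v_i\otimes v_j$ for factors. Each $\delta_{p_{ij}}$ is the product of its marginals, of which the first depends only on $i$ and the second only on $j$. Whatever $\TU_{\lab_1}$ and $\TU_{\lab_2}$ are, A8 would therefore imply
\[
h(p_{00})+h(p_{11})=h(p_{01})+h(p_{10}).
\]
The right side is $1$ in both readings. The left side is $\frac12+\frac34$ for blocks and $0+\frac34$ for factors.

\item[iv.)] Identify a distribution on two labels with its first coordinate, so that $d_1(p,q)=|p-q|$. Let $X$ be uniform on $\{\frac14,\frac34\}$, and let $Z$ be independent of $X$ and uniform on $\{-\frac14,\frac14\}$. The law $Q'$ of $X+Z$ puts masses $\frac14,\frac12,\frac14$ on $0,\frac12,1$. Since $\E|X-q|\geq\frac14$ for every $q$,
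\[
\EU(Q)\geq\tfrac14=\E\big|X+Z-\tfrac12\big|\geq\EU(Q').
\]
The weak version of A5 gives the reverse inequality. \qed
\end{itemize}

\subsection*{Proof of Proposition~\ref{prop:hamming}}

With the Hamming distance and $(Y_1,Y_2)\sim\bar p$, we have
\[
\W(Q,\delta_{\delta_{(y_1,y_2)}})=\Pr[Y_1\neq y_1]+\Pr[Y_2\neq y_2].
\]
Minimizing gives $\TU(Q)=t_1+t_2$ for every $Q$. This proves A7. It also proves A8, since $Q_{|\lab_1}\otimes Q_{|\lab_2}$ has the same marginals as $Q$.

Now take $\lab=\{1,2\}\times\{1,2,3\}$. The label $o=(1,1)$ is at distance $1$ from $a=(1,2)$, $b=(1,3)$, and $c=(2,1)$. Let the random label $L$ equal $a,b,c$ with probabilities $\frac27,\frac27,\frac37$, and put
\[
m=\tfrac13(\delta_a+\delta_b+\delta_c),\qquad
X=m+\tfrac13(\delta_o-\delta_L),\qquad
X'=m+\tfrac13(\delta_c-\delta_L).
\]
Both $X$ and $X'$ are probability vectors and $X'-X$ is constant, so their laws $Q$ and $Q'$ are location shifts of each other. Moving mass $\frac13$ from $o$ to $L$ turns $X$ into $m$. Hence $\EU(Q)\leq\frac13$.

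For a lower bound on $\EU(Q')$, consider the following functions on $\lab$, displayed as matrices:
\[
f_a=\begin{pmatrix}1&0&1\\2&1&3/2\end{pmatrix},\qquad
f_b=\begin{pmatrix}1&1&0\\2&3/2&1\end{pmatrix},\qquad
f_c=\begin{pmatrix}1&2&2\\0&1&1\end{pmatrix}.
\]
Entries in a common row or column differ by at most $1$, so each $f_\ell$ is $1$-Lipschitz for the Hamming distance. Integrating the Lipschitz inequality against any coupling gives $d_1(p,q)\geq\langle f_\ell,p-q\rangle$. Moreover, $f_\ell(\ell)=0$, and the function $\E f_L=\frac17(2f_a+2f_b+3f_c)$ equals $1$ at $o$ and $\frac87$ elsewhere. For every $q\in\plab$, the vector $m+\frac13\delta_c-q$ has total mass $\frac13$ and entry $-q(o)$ at $o$. Therefore
\[
\E\,d_1(X',q)\geq\E\langle f_L,X'-q\rangle
=\big\langle\E f_L,\;m+\tfrac13\delta_c-q\big\rangle
=\tfrac{8}{21}+\tfrac17\,q(o).
\]
It follows that $\EU(Q')\geq\frac8{21}>\frac13\geq\EU(Q)$, which violates A6. \qed

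\end{document}
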